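\documentclass{article}

\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{{\mathbf{X}}}
\newcommand{\hatX}{{\mathbf{\hat X}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}

\title{A one-shot coding theorem for the rate--distortion--perception function with limited common randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \textit{rate--distortion--perception function} (RDPF) describes the cost of compressing a single data point from an arbitrary source, provided that the encoder and decoder share infinitely many random bits \citep{theis2021}. With finitely many shared bits, or none, a comparable theory has been available only in the limit of long sequences. We determine the one-shot rate of variable-length codes to within 50 bits for every source, distortion, divergence and amount of common randomness, with all constraints met exactly. The main tool is a two-sided strong functional representation lemma, in which the randomness that selects the code is independent of the source and also independent of the reconstruction. Its proof is variational and uses no random codebook.
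\end{abstract}

\section{Introduction}

A lossy compressor is judged by its bit-rate, by its distortion, and increasingly by whether its reconstructions are distributed like real data. \citet{blau2019} combined the three criteria in the rate--distortion--perception function (RDPF), $R(\bt)$. \citet{theis2021} gave this function an operational meaning. Using the strong functional representation lemma of \citet{li2018}, they showed that the cost of encoding a single data point lies between $R(\bt)$ and $R(\bt)+\log(R(\bt)+1)+4$ bits. Since nothing is assumed about the source, the data point may be an entire image.

Their code draws on an infinite supply of shared random bits, and its output has the right distribution only on average over these bits. They left open what can be done without them. It has since become clear that common randomness changes the answer \citep{theisagustsson2021}. For long i.i.d.\ sequences it is unnecessary if realism is only asked of each symbol \citep{chen2022}. If the whole sequence has to be realistic and $C$ bits per symbol are shared, the optimal rate is obtained by minimizing $\max\{I[\X,W],\,I[\hatX,W]-C\}$ over Markov chains $\X-W-\hatX$ \citep{saldi2015,wagner2022}. This is a limit theorem. It uses soft covering \citep{cuff2013} to get the output distribution approximately right, followed by a repair whose effect on the distortion vanishes asymptotically under regularity assumptions.

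Much less is known about a single data point. With unlimited common randomness, or without a realism constraint, the rate has recently been determined up to a small constant \citep{flamich2026,li2026}. Without common randomness, the case of squared error reduces to a quantization problem \citep{yan2021,liu2022}. There are also one-shot results for spherical sources \citep{sphere2026} and for a weaker notion of realism \citep{hamdi2025}. To our knowledge, for general sources and distortions with finitely many shared bits, no matching one-shot bounds were known, even up to a logarithmic term.

We give bounds that match up to an absolute constant. Let $R^*(\bt,C)$ be the least rate at which one data point can be encoded under a distortion constraint and a realism constraint when $C\ge0$ bits are shared. We show that
\begin{align}
    \label{eq:main}
    F(\bt,C)\ \le\ R^*(\bt,C)\ \le\ F(\bt,C)+50,
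\end{align}
where $F(\bt,C)$ is the infimum of
\begin{align}
    \label{eq:Fvalue}
    \E\max\big\{D_\infty[P_{\X\mid W}\,\|\,P_\X],\ D_\infty[P_{\hatX\mid W}\,\|\,P_\hatX]-C\big\}
\end{align}
over Markov chains $\X-W-\hatX$ that satisfy the constraints. No regularity conditions are needed and neither constraint is relaxed. From this we derive a bound with a logarithmic gap in the form of \citet{theis2021}, and a variable-length version of the i.i.d.\ theorem without its assumptions. We also show that the i.i.d.\ formula is not the one-shot answer: it can be too small by a factor approaching two.

The difficulty is that a few messages must reproduce the distributions of the source and of the reconstruction exactly, using the same message probabilities on both sides. Section~\ref{sec:prelim} gives the definitions, Section~\ref{sec:rep} resolves this difficulty, and Section~\ref{sec:ach} derives the coding theorems.

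\section{Preliminaries}
\label{sec:prelim}

All random variables take values in standard Borel spaces. We write $\log$ for the binary logarithm and measure information in bits unless stated otherwise. The max-divergence and the information density are
\begin{align}
    D_\infty[\mu\,\|\,P]=\log\inf\{L:\mu\le LP\}
    \quad\text{and}\quad
    \imath(\X,W)=\log\frac{dP_{\X\mid W}}{dP_\X}(\X).
\end{align}

\begin{definition}
Let $d_1,\dots,d_m$ be measurable distortions with values in $[0,\infty]$, let $D$ be any function of two distributions, and let $\bt\in\mathbb{R}^{m+1}$. A pair $(\X,\hatX)$ \textit{satisfies the constraints} if
\begin{align}
    D[P_\X,P_\hatX]\le\theta_0
    \quad\text{and}\quad
    \E[d_i(\X,\hatX)]\le\theta_i\quad(i=1,\dots,m).
\end{align}
The RDPF $R(\bt)$ is the infimum of $I[\X,\hatX]$ over such pairs with $\X\sim P_\X$.
\end{definition}

The usual setting, and that of Equation~\ref{eq:main}, is $m=1$. Since $D$ is arbitrary, it can express any requirement on $P_\hatX$, including \textit{perfect realism}, $P_\hatX=P_\X$.

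\begin{definition}
For $0\le C<\infty$, the \textit{information RDPF with $C$ shared bits} is
\begin{align}
    R(\bt,C)=\inf\ \E\max\big\{\imath(\X,W),\ \imath(\hatX,W)-C\big\}.
\end{align}
The infimum is over Markov chains $\X-W-\hatX$ such that $\X\sim P_\X$, the pair $(\X,\hatX)$ satisfies the constraints, and $I[\X,W]$ and $I[\hatX,W]$ are finite. The \textit{one-shot RDPF} $F(\bt,C)$ is the infimum of Equation~\ref{eq:Fvalue} over the same chains, and the \textit{asymptotic RDPF} $\bar R(\bt,C)$ is the infimum of $\max\{I[\X,W],\,I[\hatX,W]-C\}$.
\end{definition}

Formally setting $C=\infty$ turns $R(\bt,C)$ into $R(\bt)$. The variable $W$ need not be discrete, and its entropy plays no role. Indeed, for a fixed $P_\hatX$, the functions $R(\bt,C)$ and $F(\bt,C)$ are values of linear programs in the distribution of the pair $(P_{\X\mid W},P_{\hatX\mid W})$.

\begin{definition}
Let $C=\log M$ for a positive integer $M$, and let $U$ be uniform on $\{1,\dots,M\}$ and independent of $\X$. A \textit{code with $C$ shared bits} consists of an encoder $P_{K\mid\X,U}$, where $K$ takes countably many values, and a decoder $P_{\hatX\mid K,U}$. A rate $R$ is \textit{one-shot achievable with $C$ shared bits} if some such code satisfies the constraints and has $H[K\mid U]\le R$. The infimum of these rates is $R^*(\bt,C)$.
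\end{definition}

Both sides may thus use private randomness. A prefix code chosen according to $U$ transmits $K$ with at most $H[K\mid U]+1$ bits on average.

\begin{definition}
\label{def:asym}
A rate $R$ is \textit{asymptotically achievable with $C$ shared bits per symbol} if there are codes for the i.i.d.\ sources $\X^N$ with $\log\lfloor2^{NC}\rfloor$ shared bits such that $\hatX_1,\dots,\hatX_N$ are i.i.d., every pair $(\X_n,\hatX_n)$ satisfies the constraints, and $\limsup_N H[K_N\mid U_N]/N\le R$.
\end{definition}

Under perfect realism, this asks that $\hatX^N$ have exactly the distribution of $\X^N$.

\section{A two-sided functional representation}
\label{sec:rep}

We begin with finite alphabets, and we use nats in the two lemmas of this section. Let $P$ and $Q$ be strictly positive distributions on finite sets $\mathcal{A}$ and $\mathcal{B}$, and fix a function $\phi$ on $\mathcal{A}$. (Later, $\phi$ will be the value of the shared bits.) A \textit{component} is a pair $(\mu,\nu)$ of distributions on $\mathcal{A}$ and $\mathcal{B}$ such that $\phi$ is constant on the support of $\mu$. Let
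\begin{align}
    L(\mu,\nu)=\max\Big\{\max_a\frac{\mu(a)}{P(a)},\ \max_b\frac{\nu(b)}{Q(b)}\Big\}.
\end{align}
A \textit{mixture} is a finite family of components $(\mu_w,\nu_w)$ with weights $p_w\ge0$ such that
\begin{align}
    \textstyle\sum_w p_w\mu_w=P\quad\text{and}\quad\sum_w p_w\nu_w=Q.
\end{align}
Its \textit{entropy} is $H=\sum_w p_w\ln(1/p_w)$ and its \textit{coupling} is $\pi=\sum_w p_w\,\mu_w\otimes\nu_w$. Terms with zero weight are always omitted from sums.

In any mixture, $p_w\le1/L(\mu_w,\nu_w)$. The first lemma shows that the weights can be brought within a constant factor of this limit, on average, if the components may change shape slightly. We examine second derivatives at a minimizer, in the spirit of the perturbation method for cardinality bounds \citep{gohari2012}, but we count dimensions by traces so that the alphabet sizes do not enter.

\begin{lemma}
\label{lem:weights}
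Let $(p^0_w,\mu_w,\nu_w)$ be a mixture and let $L_w=L(\mu_w,\nu_w)$. There is a mixture $(p_w,\mu'_w,\nu'_w)$ on the same index set such that
\begin{align}
    \label{eq:Delta}
    \Delta_w:=\KL[\mu'_w\,\|\,\mu_w]+\KL[\nu'_w\,\|\,\nu_w]\le\tfrac12\quad\text{for all }w
\end{align}
and
\begin{align}
    \sum_w p_w\Big(\ln\frac1{p_wL_w}+8\Delta_w\Big)\le13+20\ln2.
\end{align}
\end{lemma}

\begin{proof}
The mixtures that satisfy Equation~\ref{eq:Delta} form a compact set, which contains the given mixture. For $\lambda>0$, let $J(\lambda)$ be the minimum over this set of the continuous function
\begin{align}
    \Phi_\lambda=\Delta+\frac14\sum_w p_w\ln\Big(1+\frac{\lambda}{\sqrt{p_wL_w}}\Big),
    \qquad\Delta=\sum_w p_w\Delta_w.
\end{align}
The first term resists changes of shape and the second rewards concentrating the weights. The given mixture shows that $0\le J(\lambda)=O(\lambda)$ as $\lambda\to0$. As a minimum of concave functions, $J$ is concave and hence locally Lipschitz. Fix a $\lambda$ at which $J$ is differentiable, and fix a minimizer. At this mixture, $\Phi_{\lambda'}-J(\lambda')$ is nonnegative and vanishes for $\lambda'=\lambda$, so
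\begin{align}
    \label{eq:derivative}
    \lambda J'(\lambda)=\frac14\sum_w p_wr_w,
    \qquad r_w=\frac{\lambda}{\lambda+\sqrt{p_wL_w}}.
\end{align}
We will bound this sum and then integrate over $\lambda$.

\textit{Step 1: the second-order condition.}
Let $S$ be any nonempty set of indices with $p_w>0$ and $\Delta_w<1/2$. Equip $\mathbb{R}^S$ with the inner product $\langle g,h\rangle=\sum_{w\in S}p_wg_wh_w$. Put $m_w=p_w\mu'_w$ and $\sigma=\sum_{w\in S}m_w$. For $g\in\mathbb{R}^S$, and for $a$ in the support of $\sigma$, define
\begin{align}
    \bar g(a)=\frac{1}{\sigma(a)}\sum_{w\in S}m_w(a)g_w
    \quad\text{and}\quad
    (T_Ag)_w=\sum_a\mu'_w(a)\bar g(a).
\end{align}
Since $\langle h,T_Ag\rangle=\sum_a\sigma(a)\bar h(a)\bar g(a)$, the operator $T_A$ is self-adjoint with $0\preceq T_A\preceq I$. Its trace is
\begin{align}
    \label{eq:trace}
    \tr T_A=\sum_{w\in S}\frac1{p_w}\sum_a\frac{m_w(a)^2}{\sigma(a)}.
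\end{align}
Define $T_B$ in the same way from the $\nu'_w$. We claim that
\begin{align}
    \label{eq:count}
    \frac1{16}\sum_{w\in S}r_w\le\tr T_A+\tr T_B.
\end{align}

Suppose that $h=(I-T_A)g=(I-T_B)g'$. For $w\in S$, replace $m_w(a)$ by
\begin{align}
    m_w(a)\big(1+s(g_w-\bar g(a))\big),
\end{align}
and do the same on $\mathcal{B}$ using $g'$. This preserves $P$, $Q$ and all supports, and on both sides it changes the weight $p_w$ to $p_w(1+sh_w)$. For small $|s|$ the result is therefore a mixture satisfying Equation~\ref{eq:Delta}. We have
\begin{align}
    p_w\KL[\mu'_w\,\|\,\mu_w]=\sum_a m_w(a)\ln\frac{m_w(a)}{\mu_w(a)}-p_w\ln p_w,
\end{align}
so the sum of these terms has second derivative
\begin{align}
    \sum_{w\in S}\sum_a m_w(a)(g_w-\bar g(a))^2-\langle h,h\rangle
    =\langle g,(I-T_A)g\rangle-\langle h,h\rangle
    =\langle g,T_A(I-T_A)g\rangle
\end{align}
at $s=0$. The function $p\mapsto p\ln(1+\lambda/\sqrt{pL_w})$ has second derivative $-r_w(1+r_w)/(4p_w)$ at $p_w$. Let $\kappa$ be the diagonal operator with entries $\kappa_w=r_w(1+r_w)/16>0$. Minimality gives
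\begin{align}
    \label{eq:second}
    \langle g,T_A(I-T_A)g\rangle+\langle g',T_B(I-T_B)g'\rangle\ge\langle h,\kappa h\rangle.
\end{align}

For $0<\rho<1$, put $G_A=\rho T_A(I-\rho T_A)^{-1}$, define $G_B$ likewise, and let $G=G_A+G_B$. As $\rho\uparrow1$, the quantity $\langle h,G_Ah\rangle$ increases to $\langle g,T_A(I-T_A)g\rangle$ if $h=(I-T_A)g$, and to infinity if $h$ is outside the range of $I-T_A$. By Equation~\ref{eq:second}, the limit of $\langle h,Gh\rangle$ is thus at least $\langle h,\kappa h\rangle$ for every $h$. By compactness of the unit sphere, for each $0<\gamma<1$ there is a $\rho$ with $G\succeq\gamma\kappa$. As inversion reverses the order of positive operators,
\begin{align}
    \sum_{w\in S}\frac{\gamma\kappa_w}{1+\gamma\kappa_w}
    &\le\tr G(I+G)^{-1}\\
    &\le\tr G_A(I+G_A)^{-1}+\tr G_B(I+G_B)^{-1}
    =\rho\,(\tr T_A+\tr T_B).
\end{align}
Letting $\gamma\to1$ and using $1+\kappa_w\le1+r_w$ proves Equation~\ref{eq:count}.

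\textit{Step 2: bounding the traces.}
Let $\delta>0$. Number the indices with $0<p_wL_w\le\delta$ and $\Delta_w<1/2$ as $1,\dots,n$, in order of decreasing weight. Write $\sigma_w=m_1+\dots+m_w$. Apply Equations~\ref{eq:trace} and~\ref{eq:count} to $S=\{1,\dots,j\}$, where $\sigma=\sigma_j\ge\sigma_w$ for $w\le j$. Multiplying by $p_j-p_{j+1}$ (or by $p_n$ when $j=n$) and summing over $j$ gives
\begin{align}
    \frac1{16}\sum_{w=1}^n p_wr_w\le E_A+E_B,
    \qquad E_A=\sum_{w=1}^n\sum_a\frac{m_w(a)^2}{\sigma_w(a)},
\end{align}
with $E_B$ defined in the same way.

Let $t=e^9$. The function $x\ln x-x+1$ is nonnegative and exceeds $8x$ for $x>t$. Hence the points with $\mu'_w(a)>t\mu_w(a)$ have $\mu'_w$-probability at most $\KL[\mu'_w\,\|\,\mu_w]/8$, and at these points we use $m_w^2/\sigma_w\le m_w$. At all other points $m_w(a)\le t\delta P(a)$, so
\begin{align}
    \frac{m_w(a)^2}{\sigma_w(a)}
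    \le m_w(a)\sqrt{\frac{m_w(a)}{\sigma_w(a)}}
    \le\sqrt{t\delta P(a)}\,\frac{m_w(a)}{\sqrt{\sigma_w(a)}}.
\end{align}
Comparison with $\int dx/\sqrt x$ gives $\sum_w m_w(a)/\sqrt{\sigma_w(a)}\le2\sqrt{P(a)}$, so these terms contribute at most $2\sqrt{t\delta}$ to $E_A$. Treating $E_B$ alike, we obtain
\begin{align}
    \label{eq:small}
    \frac14\sum_{w=1}^n p_wr_w\le\frac12\sum_{w=1}^n p_w\Delta_w+16\sqrt{t\delta}.
\end{align}

\textit{Step 3: integrating.}
Every remaining index of positive weight has either $\Delta_w=1/2$, in which case $r_w/4\le\Delta_w/2$, or $p_wL_w>\delta$, in which case $r_w\le\lambda/\sqrt\delta$. With $\delta=\lambda/(64\sqrt t)$, Equations~\ref{eq:derivative} and~\ref{eq:small} give
\begin{align}
    \lambda J'\le\frac\Delta2+16\sqrt{t\delta}+\frac{\lambda}{4\sqrt\delta}
    =\frac\Delta2+4t^{1/4}\sqrt\lambda.
\end{align}
Since $\ln(1+x)\ge x/(1+x)$, we also have $\Delta\le J-\lambda J'$. Thus, for almost every $\lambda$,
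\begin{align}
    \lambda J'\le\frac J3+\frac83t^{1/4}\sqrt\lambda,
    \quad\text{that is,}\quad
    \big(\lambda^{-1/3}J\big)'\le\frac83t^{1/4}\lambda^{-5/6}.
\end{align}
As $\lambda^{-1/3}J(\lambda)\to0$ for $\lambda\to0$, integration yields $J(\lambda)\le16t^{1/4}\sqrt\lambda$ for all $\lambda>0$. Choose $\sqrt\lambda=1/(32t^{1/4})$. A minimizer then satisfies
\begin{align}
    \Delta+\frac14\ln\lambda+\frac18\sum_w p_w\ln\frac1{p_wL_w}\le J(\lambda)\le\frac12.
\end{align}
The claim follows because $4-2\ln\lambda=13+20\ln2$.
\end{proof}

A small change of shape may have a large effect on an arbitrary distortion. The next lemma shows that this does not happen if we start from optimal components and then pair the large values of each density with the bounded part of the other. We write $\langle d,\pi\rangle=\sum_{a,b}d(a,b)\pi(a,b)$, and $\mu[u]$ for the mean of $u$ under $\mu$.

\begin{lemma}
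\label{lem:cost}
Let $c=13+30\ln2$. For every random component $(\mu,\nu)$ with $\E\mu=P$ and $\E\nu=Q$, and every $d:\mathcal{A}\times\mathcal{B}\to\mathbb{R}$, there is a mixture whose entropy and coupling satisfy
\begin{align}
    H+\langle d,\pi\rangle\le\E\big[\ln L(\mu,\nu)+\langle d,\mu\otimes\nu\rangle\big]+c.
\end{align}
\end{lemma}

\begin{proof}
The function $\psi(\mu,\nu)=\ln L(\mu,\nu)+\langle d,\mu\otimes\nu\rangle$ is continuous on the compact set of components. Let $V(P',Q')$ be the least value of $\E\psi$ among random components with mean $(P',Q')$, where $L$ is still defined by $P$ and $Q$. The convex hull of the graph of $\psi$ is compact, so the minimum is attained with finitely many components. Pairs of point masses are components, so $V$ is a finite convex function on a product of two simplices. The point $(P,Q)$ is in the relative interior of this product, and therefore $V$ has a supporting affine function there. That is, there are functions $u$ and $v$ such that
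\begin{align}
    \label{eq:dual}
    V(P,Q)=P[u]+Q[v]
    \quad\text{and}\quad
    \psi(\mu,\nu)\ge\mu[u]+\nu[v]\ \text{ for all components}.
\end{align}
Let $(p^0_w,\mu_w,\nu_w)$ attain $V(P,Q)$, with all weights positive, and let $L_w=L(\mu_w,\nu_w)$. Each of these components gives equality in Equation~\ref{eq:dual}.

For a fixed $w$, consider the bilinear form
\begin{align}
    \Gamma_w(\alpha,\beta)=\sum_{a,b}\alpha(a)\mu_w(a)\,\beta(b)\nu_w(b)\big(d(a,b)-u(a)-v(b)+\ln L_w\big).
\end{align}
Let $\alpha$ and $\beta$ be probability densities with respect to $\mu_w$ and $\nu_w$. Then $(\alpha\mu_w,\beta\nu_w)$ is a component with $L\le L_w\max\{\|\alpha\|_\infty,\|\beta\|_\infty\}$, so
\begin{align}
    \label{eq:lower}
    \Gamma_w(1,1)=0
    \quad\text{and}\quad
    \Gamma_w(\alpha,\beta)\ge-\ln\max\{\|\alpha\|_\infty,\|\beta\|_\infty\}.
\end{align}
Applying this to the densities $1$ and $(x-\beta)/(x-1)$, for any $x>\|\beta\|_\infty$, gives the upper bound
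\begin{align}
    \label{eq:upper}
    \Gamma_w(1,\beta)\le(x-1)\ln\frac{x}{x-1}\le1.
\end{align}

Now apply Lemma~\ref{lem:weights} to the optimal mixture, and write $\mu'_w=\alpha\mu_w$ and $\nu'_w=\beta\nu_w$. Since $\Delta_w\le1/2$, Pinsker's inequality gives $\mu_w[\min\{\alpha,1\}]\ge1/2$. Hence
\begin{align}
    \alpha_0=\frac{\min\{\alpha,1\}}{\mu_w[\min\{\alpha,1\}]}
    \quad\text{and}\quad
    \alpha_1=2\alpha-\alpha_0
\end{align}
are densities, and $\alpha_0\le2$. Define $\beta_0$ and $\beta_1$ likewise. Replace $(\mu'_w,\nu'_w)$ by the two components
\begin{align}
    (\alpha_0\mu_w,\ \beta_1\nu_w)\quad\text{and}\quad(\alpha_1\mu_w,\ \beta_0\nu_w),
\end{align}
each with weight $p_w/2$. Doing so for all $w$ produces a mixture.

To bound its cost, write $\beta_1=\int_0^\infty\mathbf{1}\{\beta_1>s\}\,ds$ and let $\omega(s)=\nu_w(\beta_1>s)$, which is a probability density on $(0,\infty)$. Since $2-\alpha_0$ is a density bounded by $2$, Equations~\ref{eq:lower} and~\ref{eq:upper} give
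\begin{align}
    \Gamma_w(\alpha_0,\beta_1)=2\Gamma_w(1,\beta_1)-\Gamma_w(2-\alpha_0,\beta_1)
    \le2+\int_0^\infty\omega(s)\ln\frac{2}{\omega(s)}\,ds.
\end{align}
Comparing $\omega$ with the density $(1+s)^{-2}$, and then applying Jensen's inequality to the concave function $(1+x)\ln(1+x)-x\ln x$, we find
\begin{align}
    \int_0^\infty\omega(s)\ln\frac1{\omega(s)}\,ds
    &\le2\int_0^\infty\omega(s)\ln(1+s)\,ds
    =2\nu_w\big[(1+\beta_1)\ln(1+\beta_1)\big]-2\\
    &\le2\nu_w[\beta_1\ln\beta_1]+4\ln2-2.
\end{align}
Moreover, $\nu_w[\beta_0\ln\beta_0]\ge0$ and $\beta_0+\beta_1=2\beta$, so
\begin{align}
    \nu_w[\beta_1\ln\beta_1]\le\nu_w[2\beta\ln(2\beta)]=2\KL[\nu'_w\,\|\,\nu_w]+2\ln2.
\end{align}
Together these give $\Gamma_w(\alpha_0,\beta_1)\le9\ln2+4\KL[\nu'_w\,\|\,\nu_w]$. By symmetry, the average of $\Gamma_w$ over the two new components is at most $9\ln2+2\Delta_w$. Therefore
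\begin{align}
    H+\langle d,\pi\rangle
    \le P[u]+Q[v]+\sum_w p_w\Big(\ln\frac{2}{p_wL_w}+9\ln2+2\Delta_w\Big)
    \le V(P,Q)+c,
\end{align}
and $V(P,Q)\le\E\psi(\mu,\nu)$ by definition.
\end{proof}

Because $c$ depends on neither the cost nor the alphabets, we can now remove both.

\begin{theorem}
\label{th:rep}
Let $A-W-B$ be a Markov chain with
\begin{align}
    h=\E\max\big\{D_\infty[P_{A\mid W}\,\|\,P_A],\ D_\infty[P_{B\mid W}\,\|\,P_B]\big\}<\infty.
\end{align}
Let $\phi$ be a measurable function with finitely many values such that $\phi(A)$ is determined by $W$. Then there are random variables $Z$ and $K\in\mathbb{N}$, jointly distributed with $(A,B)$, such that
\begin{enumerate}
    \item $Z$ is independent of $A$, and $Z$ is independent of $B$;
    \item $A-(K,Z)-B$ is a Markov chain, and $\phi(A)$ is determined by $(K,Z)$;
    \item $H[K\mid Z]\le h+49$ bits.
\end{enumerate}
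\end{theorem}

\begin{proof}
Put $\eta=h\ln2+c$, and note that $c/\ln2<49$.

\textit{Quantization.}
Choose refining sequences of finite partitions that generate the $\sigma$-algebras of $A$ and $B$, with $\phi$ constant on each cell. Fix the $n$th pair of partitions and discard cells of probability zero. The quantized distributions $(P_{A\mid W},P_{B\mid W})$ form a random component $(\mu,\nu)$ with $\E\ln L\le h\ln2$, and $\pi_n=\E[\mu\otimes\nu]$ is the quantized distribution of $(A,B)$.

Consider all pairs $(\pi,y)$ such that some mixture has coupling $\pi$ and entropy at most $y$. We claim that $(\pi_n,\eta)$ lies in their closed convex hull. Otherwise there are $d$, $\gamma$ and $\varepsilon>0$ with
\begin{align}
    \langle d,\pi\rangle+\gamma y\ge\langle d,\pi_n\rangle+\gamma\eta+\varepsilon
\end{align}
for all these pairs. Here $\gamma\ge0$ because $y$ can be arbitrarily large. Since $y\ge0$, we may increase $\gamma$ slightly at the price of halving $\varepsilon$, and then rescale to $\gamma=1$. This contradicts Lemma~\ref{lem:cost}. Hence there is a random mixture $Z_n$ whose mean entropy is at most $\eta+1/n$ and whose mean coupling is within $1/n$ of $\pi_n$ in total variation.

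\textit{A compact space of mixtures.}
Let $\mathcal{Z}$ consist of the sequences $z=(f_k,g_k)_{k\ge1}$ of nonnegative functions $f_k\in L^2(P_A)$ and $g_k\in L^2(P_B)$ such that
\begin{align}
    \textstyle\sum_k f_k\le1,\qquad\sum_k g_k\le1,\qquad
    p_k:=P_A[f_k]=P_B[g_k]\ \text{ is nonincreasing},
\end{align}
and each $f_k$ vanishes outside a single level set of $\phi$. With the weak topology on each coordinate, $\mathcal{Z}$ is a closed subset of a countable product of unit balls of separable Hilbert spaces. It is therefore compact and metrizable. For a measurable set $E$, define
\begin{align}
    \label{eq:piz}
    H(z)=\sum_k p_k\ln\frac1{p_k}
    \quad\text{and}\quad
    \pi_z(E)=\sum_k\frac1{p_k}\int_E f_k(a)g_k(b)\,dP_A(a)\,dP_B(b).
\end{align}
Each integral is continuous in $z$. This is clear when $E$ is a rectangle, and it follows in general by approximation because $0\le f_kg_k\le1$. The integral is at most $p_k^2$, so the corresponding term remains continuous where $p_k=0$. Thus $H(z)$ and $\pi_z(E)$ are lower semicontinuous.

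We regard $Z_n$ as a random element of $\mathcal{Z}$ by sorting its weights, padding with zeros, and setting $f_k=p_k\mu_k/P$ and $g_k=p_k\nu_k/Q$ on each cell. Since $h<\infty$, the distribution $P_{A,B}$ has a density with respect to $P_A\otimes P_B$. Its averages over cells converge to it in $L^1$ by the martingale convergence theorem, so $\E\pi_{Z_n}\to P_{A,B}$ in total variation.

\textit{The limit.}
Along a subsequence, $Z_n$ converges in distribution to some $Z$. Lower semicontinuity gives
\begin{align}
    \label{eq:limit}
    \E H(Z)\le\eta\quad\text{and}\quad\E\pi_Z(E)\le P_{A,B}(E)\ \text{ for all }E.
\end{align}
Because $p_k\le1/k$, we have $\E\sum_{k\le j}p_k(Z_n)\ge1-(\eta+1)/\ln j$ for $j\ge2$, and this bound passes to the limit. Hence $\sum_k p_k(Z)=1$ almost surely, which forces $\sum_k f_k=1$ and $\sum_k g_k=1$. So $\pi_Z$ is almost surely a coupling of $P_A$ and $P_B$. Both $\E\pi_Z$ and $P_{A,B}$ are then probability measures, and Equation~\ref{eq:limit} shows that they are equal.

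Given $Z$, let $K=k$ with probability $p_k$, and draw $A$ and $B$ independently with densities $f_k/p_k$ and $g_k/p_k$. Then $(A,B)\sim P_{A,B}$ and all three properties hold.
\end{proof}

In the lemma of \citet{li2018}, $Z$ is only required to be independent of $A$. Theorem~\ref{th:rep} makes it independent of $B$ as well, although generally not of the pair $(A,B)$. This allows us to fix $Z$ without changing the distribution of the reconstructions.

\section{Achievability of the one-shot RDPF}
\label{sec:ach}

We start with the upper bound in Equation~\ref{eq:main}. Throughout this section the source and the constraints are arbitrary.

\begin{theorem}
\label{th:ach}
Every rate $R>F(\bt,C)+\log(m+1)+49$ is one-shot achievable with $C$ shared bits.
\end{theorem}

\begin{proof}
Take a chain $\X-W-\hatX$ that satisfies the constraints and for which Equation~\ref{eq:Fvalue} has a value $F<R-\log(m+1)-49$. Let $U$ be uniform on $2^C$ values and independent of this chain. We apply Theorem~\ref{th:rep} to
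\begin{align}
    A=(\X,U),\qquad W'=(W,U),\qquad B=\hatX,\qquad\phi(A)=U.
\end{align}
Since $D_\infty[P_{A\mid W'}\,\|\,P_A]=D_\infty[P_{\X\mid W}\,\|\,P_\X]+C$, we have $h=F+C$. The variable $U$ is independent of $Z$ and determined by $(K,Z)$, so
\begin{align}
    H[K\mid U,Z]=H[K\mid Z]-C\le F+49.
\end{align}
For almost every $z$, conditionally on $Z=z$, the pair $(\X,U)$ keeps its distribution and $(\X,U)-K-\hatX$ is a Markov chain. Each such $z$ therefore defines a code with $C$ shared bits. Its output has exactly the distribution $P_\hatX$, because $Z$ is independent of $\hatX$.

It remains to meet the distortion constraints with a few values of $z$, as in the lossy coding theorem of \citet{li2018}. The rate and the $m$ distortions of the code $Z$ form an integrable random vector in $\mathbb{R}^{m+1}$. Its mean is a convex combination of finitely many of its values. Minimize the rate over all convex combinations of these values that give the same $m$ distortions. This linear program has $m+1$ equality constraints, so it has a solution that uses at most $m+1$ codes. The encoder privately chooses one of them with the corresponding probabilities and includes its choice in the message, which adds at most $\log(m+1)$ bits. The distribution of $\hatX$ and all $m$ distortions equal those of the original chain.
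\end{proof}

The same function also bounds the rate from below.

\begin{theorem}
\label{th:conv}
If $R<\infty$ is one-shot achievable with $C$ shared bits, then $R\ge F(\bt,C)$.
\end{theorem}

\begin{proof}
Given a code, let $W=(K,U)$, so that $\X-W-\hatX$. Write $p(k\mid u)$ for the probability of a message given $U=u$. Since $\X$ is independent of $U$, and since $P(U=u)=2^{-C}$,
\begin{align}
    p(k\mid u)\,P_{\X\mid k,u}\le P_\X
    \quad\text{and}\quad
    2^{-C}p(k\mid u)\,P_{\hatX\mid k,u}\le P_\hatX.
\end{align}
Both terms of the maximum in Equation~\ref{eq:Fvalue} are thus at most $-\log p(K\mid U)$, whose mean is $H[K\mid U]\le R$. In particular, both mutual informations are finite.
\end{proof}

Replacing max-divergences by information densities costs a logarithmic term. The proof slices densities into flat layers, a device that also underlies the channel simulation divergence \citep{goc2024,flamich2026}.

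\begin{theorem}
\label{th:log}
The optimal one-shot rate with $C$ shared bits satisfies
\begin{align}
    R(\bt,C)\le R^*(\bt,C)\le R(\bt,C)+\log(R(\bt,C)+1)+\log(m+1)+53.
\end{align}
\end{theorem}

\begin{proof}
An information density is almost surely at most the corresponding max-divergence, so the lower bound follows from Theorem~\ref{th:conv}. For the upper bound, take an admissible chain and let $r=\E\max\{\imath(\X,W),\imath(\hatX,W)-C\}\ge0$. By Theorem~\ref{th:ach}, it is enough to show that $F(\bt,C)\le r+\log(r+1)+4$.

Let $V$ and $V'$ be uniform on $(0,1)$ and independent of each other and of the chain. Set
\begin{align}
    S=V\,2^{\imath(\X,W)}\quad\text{and}\quad T=V'\,2^{\imath(\hatX,W)-C}.
\end{align}
Given $W$, the pairs $(\X,S)$ and $(\hatX,T)$ are independent, so $\X-(W,S,T)-\hatX$ is a Markov chain. Let $\omega$ and $\omega'$ be the densities of $S$ and $T$ given $W$. Given $(W,S,T)$, the distribution of $\X$ is $P_\X$ conditioned on the set $\{x:2^{\imath(x,W)}>S\}$, which has probability $\omega(S)$. Likewise, the distribution of $\hatX$ is $P_\hatX$ conditioned on a set of probability $2^{-C}\omega'(T)$. For any positive density $q$ on $(0,\infty)$, it follows that
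\begin{align}
    F(\bt,C)&\le\E\max\{-\log\omega(S),\,-\log\omega'(T)\}\\
    &\le\E\max\{-\log q(S),\,-\log q(T)\}+\E\log\Big(\frac{q(S)}{\omega(S)}+\frac{q(T)}{\omega'(T)}\Big).
\end{align}
The last term is at most $1$ by Jensen's inequality. Choose $q(s)=\frac{a}{1+a}\max\{1,s\}^{-1-a}$ with $a=1/(r+1)$. The negative part of $\imath(\X,W)$ has mean at most $e^{-1}\log e<1$, so $\E\log\max\{1,S,T\}\le r+1$. Hence
\begin{equation*}
    F(\bt,C)\le\log(r+2)+(1+a)(r+1)+1\le r+\log(r+1)+4.\qedhere
\end{equation*}
\end{proof}

Finally, we turn to i.i.d.\ sources. The formula below is due to \citet{saldi2015} and \citet{wagner2022}, who treat fixed-rate codes and allow a vanishing excess in the distortion. The former assume finite alphabets or squared error, and the latter a uniformly integrable distortion. Variable-length codes need none of these qualifications.

\begin{theorem}
A rate $R<\infty$ is asymptotically achievable with $C$ shared bits per symbol if and only if $R\ge\bar R(\bt,C)$.
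\end{theorem}

\begin{proof}
Take $N$ independent copies of an admissible chain, and let $C_N=\log\lfloor2^{NC}\rfloor$. Apply Theorem~\ref{th:log} to the source $\X^N$, with the $mN$ distortions $d_i(\X_n,\hatX_n)$ and the requirement $P_{\hatX^N}=P_\hatX^{\otimes N}$. The optimal rate is at most $r_N+\log(r_N+1)+\log(mN+1)+53$, where
\begin{align}
    r_N=\E\max\Big\{\sum_{n=1}^N\imath(\X_n,W_n),\ \sum_{n=1}^N\imath(\hatX_n,W_n)-C_N\Big\}.
\end{align}
By the law of large numbers in $L^1$, $r_N/N\to\max\{I[\X,W],\,I[\hatX,W]-C\}$. For each $N$, choose a code within one bit of the best rate allowed by Definition~\ref{def:asym}. Since the chain was arbitrary, these codes achieve $\bar R(\bt,C)$.

The converse is the usual one \citep{wagner2022}. Given a code of length $N$, let $J$ be independent and uniform on $\{1,\dots,N\}$, and let $W=(K_N,U_N,J)$. Then $\X_J-W-\hatX_J$ is a Markov chain that satisfies the constraints. Both sequences are i.i.d., so
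\begin{align*}
    N I[\X_J,W]&\le I[\X^N,(K_N,U_N)]\le H[K_N\mid U_N],\\
    N I[\hatX_J,W]&\le I[\hatX^N,(K_N,U_N)]\le H[K_N\mid U_N]+NC.\qedhere
\end{align*}
\end{proof}

\section{Discussion}

We have determined the one-shot cost of realistic compression, up to an absolute constant, for every finite amount of common randomness. One consequence is that a random seed has to be shared only to the extent that it shows in the reconstruction. Suppose that a code with an arbitrary seed $U$ satisfies the constraints and that $I[\hatX,U]<\infty$. Taking $W=(K,U)$ gives
\begin{align}
    R(\bt,C)\le H[K\mid U]+\E\max\{0,\ \imath(\hatX,U)-C\}.
\end{align}
By Theorem~\ref{th:log}, the seed can thus be removed at a cost of $I[\hatX,U]$ bits plus logarithmic terms. This resembles the replacement of public by private coins due to \citet{newman1991}, but here there is no error and no dependence on the size of the input. Two examples explain the form of our results.

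\paragraph{Mutual information does not suffice.}
Let the source be, with equal probability, a uniform \textit{pointer} $(j,s)\in\{1,\dots,n\}\times\{0,1\}$ or a uniform \textit{string} in $\{0,1\}^n$, where $n\ge2$. Let the distortion be zero if one argument is a pointer $(j,s)$ and the other is a string with $j$th bit $s$, and one otherwise. Require zero distortion and perfect realism. Let $W$ specify a uniform pointer and a uniform choice of which of $\X$ and $\hatX$ equals it, the other being a uniform matching string. This chain shows that $R(\bt)\le2$ and $\bar R(\bt,0)\le\frac12\log n+2$. In a code without shared bits, however, each message is compatible with some number $t$ of pointers on one side, and only with strings matching all of them on the other. Its probability is at most $\min\{t/(4n),2^{-t-1}\}\le(\log n)/(2n)$. Hence $R^*(\bt,0)\ge\log n-\log\log n$, which is asymptotically twice the bound on $\bar R(\bt,0)$.

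\paragraph{Arbitrary joint constraints cannot be allowed.}
\citet{theis2021} also permit arbitrary constraints on $P_{\X,\hatX}$. Let $W=(J,S)$ be a uniform pointer, and given $W$ let $\X$ and $\hatX$ be independent uniform strings with $J$th bit $S$. Require exactly this joint distribution, whose density with respect to the uniform one is $2\,\mathrm{agr}(x,y)/n$, where $\mathrm{agr}$ counts agreeing bits. Equation~\ref{eq:Fvalue} equals one bit. Now suppose that a code realizes this distribution and that a value of $(K,U)$ has probability $p$. Let $f(x)$ and $g(y)$ be its probabilities given $\X=x$ and given $\hatX=y$. Then $f(x)g(y)/p\le2\,\mathrm{agr}(x,y)/n$, and the sets $\{f\ge p/2\}$ and $\{g\ge p/2\}$ have probability at least $p/2$. Any two subsets of the cube of probability at least $\varepsilon$ are within Hamming distance $\sqrt{2n\ln(1/\varepsilon)}$ \citep{marton1996}. Applying this after flipping all bits in the second set gives $p\le8\sqrt{2\ln(2/p)/n}$. For fixed $C$, the rate therefore tends to infinity with $n$.

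\medskip
Theorem~\ref{th:rep} does cover arbitrary constraints if $Z$ may serve as an additional public seed. The reconstructions then keep their distribution even for an observer who knows $Z$, and only the $C$ bits of $U$ have to be hidden. We have not tried to optimize the constant $49$, which is far above the $1.45$ bits known for unlimited common randomness \citep{flamich2026}. Our proof also gives no efficient way to construct the codes, and it does not address fixed-rate coding.

\end{document}
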